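# Exact Frequent Elements by Replay-Safe Gossip with Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahiri and Tirthapura gave a push gossip algorithm by which $N$ nodes find the items of frequency at least $k$ and reject those of frequency below $k-\lambda$. Its bound on false reports survives arbitrary duplication of messages, and arbitrary restarts of nodes that keep their random bits. We call this property *replay safety*, and ask how much communication it requires, for $\lambda<k/2$ and error probability at most $1/4$. We prove that a replay-safe push protocol with $b$-bit messages, $b\ge\log N$, needs $\Omega(N^{3/2}/((\lambda+1)b^{5/2}))$ messages, even in a run without faults. Messages may be encoded in any way, and memory is unlimited. We also give a replay-safe algorithm for known $N$. For the exact problem with messages of polylogarithmic length the two bounds meet: the cost is $\tilde\Theta(N^{3/2}+N^2/k)$ bits, where the earlier algorithm uses $\tilde O(N^2)$.

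## 1 Introduction

Gossip suits large unreliable networks because nobody has to track where the data has been. For the same reason, a protocol may meet one datum many times. Copies travel by different routes, a link delivers a message twice, or a node restarts and contributes its input again. A monitor that blocks a client once $k$ servers have complained should not act on one complaint heard $k$ times.

Lahiri and Tirthapura [1] studied this task as the *frequent elements* problem with an absolute threshold. Each node holds an item. Items held by at least $k$ nodes must be reported, and items held by fewer than $k-\lambda$ must not be. Their algorithm samples each node with probability $p\approx\min(1,k/\lambda^2)$ and floods the sampled (identifier, item) pairs. This costs $\tilde O(pN^2)$ bits, where a tilde hides factors polylogarithmic in $N$. For an exact answer every node is sampled, and the cost is $\tilde O(N^2)$. The algorithm counts distinct identifiers, so no duplication can make it overcount. We ask how far the cost can be reduced while keeping this guarantee, which we call *replay safety*.

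Replay safety does not force long messages. The statement "at least $c$ nodes with identifiers in the interval $I$ hold $v$" has $O(\log N)$ bits, and two such statements about adjacent intervals can safely be added. Nodes that could choose their partners would add them along a tree. In gossip, the right statements must meet by chance, at a cost of about $\sqrt N$ messages per meeting. We show that no encoding into short messages avoids this cost.

Our results are for push gossip, with $\lambda<k/2$ and error probability $\delta\le1/4$.

- Every replay-safe protocol with messages of at most $b\ge\log N$ bits needs $\Omega(N^{3/2}/((\lambda+1)b^{5/2}))$ messages (Theorem 1).
- If $N$ is known, $\tilde O(pN^{3/2}+N^2/k)$ messages of $O(\log N)$ bits suffice (Theorem 2). Apart from announcing the answer, this divides the cost of [1] by $\sqrt N$.
- For constant $\delta>0$, the optimal cost is therefore $\tilde\Theta(N^{3/2}+N^2/k)$ bits when $\lambda$ and the message length are polylogarithmic. It is $\tilde\Theta(N^2/k)$ bits when $\lambda\ge k^{3/4}$, which is the condition assumed in [1] (Theorem 3).

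When $k>N/2$, our hard input has a single candidate item. Without faults, push-sum [5] counts a given item exactly with polylogarithmically many bits per node. So replay safety raises the cost per node of a one-bit decision from polylogarithmic to about $\sqrt N$, when messages are short.

Our algorithm is slower than that of [1]. Theorem 1 shows that this is unavoidable for exact answers with short messages. We do not determine the optimal cost for intermediate $\lambda$, or for exact answers with long messages.

### 1.1 Related Work

Nath *et al.* [2] and Considine *et al.* [3] handle duplication with sketches that depend only on the set of inputs absorbed. Exact counting with such a sketch takes $\Omega(N)$ bits [4]. Replay safety asks for much less, since it only forbids false reports. Our algorithm shows that the sketch bound does not extend to it.

For protocols that ignore the destination's address, Karp *et al.* [6] proved that spreading a rumor takes $\Omega(N\log\log N)$ messages. Chen and Pandurangan [7] proved $\Omega(N\log N)$ for aggregates. Kempe and Kleinberg [8] obtained polynomial lower bounds for other problems by treating messages as atomic. The lower bounds of Kuhn, Locher and Schmid [9] and of Su and Vu [10] for frequency statistics rely on sparse cuts, and Su and Vu point out that such arguments do not apply directly to gossip. We know of no earlier $N^{1+\Omega(1)}$ bound for deciding a single frequency threshold by uniform gossip, for any class of protocols that allows arbitrary encodings of polylogarithmic length.

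Our algorithm combines the sampling of [1] with two known ideas. Meeting through the birthday paradox is used in probabilistic quorums [11] and in collision detection [13], and rumor routing [12] uses intersecting random walks. Aggregation over identifier prefixes is used, for example, in [14]. The first step of our lower bound is a block sensitivity argument [15]. Section 5 uses the standard unfolding of anonymous executions [16], and the minimal fragment argument of Park and Pham [18], which builds on [17].

### 1.2 Organization of the Paper

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 treats synchronous gossip, distinct elements, and fast protocols that never err. Where the text only sketches a proof, the full proof is in the appendix.

## 2 Model

The nodes have identifiers in $[N]=\{1,\dots,N\}$ and know $N$. Node $i$ holds an item $m_i\in[m]$, where $N<m\le N^{O(1)}$. We write $f_v$ for the number of nodes holding $v$, and $\log$ for $\log_2$.

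**Absolute Threshold.** We are given integers $2\le k\le N$ and $0\le\lambda<k/2$. An item is *frequent* if $f_v\ge k$ and *infrequent* if $f_v<k-\lambda$. The *exact* problem has $\lambda=0$.

**Time Model.** In each round one uniformly random node is activated. It stays silent or sends a nonempty binary string, which goes to an independent, uniformly random node. The sender never learns the destination, and the receiver learns only the string.

Each node has a random tape, fixed at the start; tapes may be private or shared. A node's *history* is the sequence of its activations and received strings. Its messages and reports are arbitrary functions of its identifier, item, tape and history.

**Replay Safety.** Fix the input and the tapes, and let $H\subseteq[N]$. Inductively, a string is *derivable from $H$* if some node of $H$ sends it after some history whose received strings are all derivable from $H$. A *replay* is a history of any node whose received strings are all derivable from $[N]$. Replays describe what can happen when nodes restart and messages are delayed or duplicated.

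A protocol is *replay-safe with error $\delta$* if, for every input and every infrequent item $v$,
$$\Pr_{\text{tapes}}[\text{some node reports }v\text{ in some replay}]\le\delta .$$
We always assume $\delta\le1/4$. The absolute threshold algorithm of [1] is replay-safe: a false report requires that too many holders of $v$ were sampled, an event that depends only on the tapes.

**Performance Metrics.** Progress is required only in the random run without faults. A protocol *converges within $M$ messages* if, for every input, frequent item $v$ and node $i$, with probability at least $2/3$ node $i$ reports $v$ while at most $M$ messages have been sent. Convergence within a number of bits or rounds is defined in the same way.

## 3 A Lower Bound for Replay-Safe Protocols

We first record the cost of delivering the answer.

**Lemma 1. Output Cost.** *Whatever its message length, a replay-safe protocol needs at least $N/3$ messages and $\Omega(N^2/k)$ bits to converge.*

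*Sketch of proof:* Each node must receive something, and must learn which of two items each of $\lfloor N/k\rfloor$ groups holds. □

Now take a replay-safe protocol that converges within $M$ messages of at most $b$ bits each, where $b\ge\log N$ is an integer.

**The input.** Let each of the items $1,\dots,\lfloor N/k\rfloor$ have exactly $k$ holders, and give the other nodes item $m$. Put $g=\lambda+1$. From the holders of each frequent item, form $\lfloor k/g\rfloor$ disjoint *blocks* of $g$ nodes. Order the blocks, and let $n$ be their number, so that $N/(4g)\le n\le N$.

For fixed tapes, the *essential set* of a string $B$ is
$$\operatorname{ess}(B)=\{\text{blocks }x:\ B\text{ is not derivable from }[N]\setminus x\}.$$
A node *depends on* $x$ if it belongs to $x$ or has received a string $B$ with $x\in\operatorname{ess}(B)$.

**Lemma 2.** *(a) The sender of $B$ depends on every block of $\operatorname{ess}(B)$. (b) After the first $M$ messages (or all of them, if there are fewer), node 1 depends on at least $n/3$ blocks in expectation.*

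*Proof.* (a) A node that does not depend on $x$ lies outside $x$ and has received only strings derivable from $[N]\setminus x$. So whatever it sends is also derivable from $[N]\setminus x$.

(b) Let the nodes of $x$ hold $v$. Changing their items to $m$ makes $v$ infrequent. If node 1 does not depend on $x$, its history is a replay for the changed input with the same tapes. So it reports $v$ without depending on $x$ with probability at most $1/4$. Hence it depends on $x$ with probability at least $2/3-1/4>1/3$. □

Blocks thus travel along messages like tokens, whatever the encoding. The difficulty is that one short string, such as an interval, can carry a great many of them.

However, there are few short strings, so there are few essential sets. A prescribed set of rarely transmitted blocks is unlikely to gather at one node. We would like to take a union bound over the strings, but the run itself decides which blocks are rarely transmitted, and describing them would cost too much. Instead we describe only a few strings, the *landmarks*, which confine the relevant blocks to small sets.

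Figure 1 gives the bookkeeping, which is used only in the analysis. Its parameters are
$$w=8b,\qquad W=20w^3,\qquad R=\big\lfloor\sqrt{N/(24W)}\big\rfloor .$$
Until the proof of Theorem 1, we fix the tapes and assume $g\le R$.

> 1. **Initialization.** All blocks are *live*, and $Z\leftarrow\emptyset$. A block that is *retired* is never live again.
> 2. **Gossip.** For each of the first $M$ messages $B$, in order:
>
>    (a) Cut $\operatorname{ess}(B)\setminus Z$, in order, into *chunks* of $W$ blocks; the last may be shorter. While some chunk has at least $w$ live blocks, retire the first $w$ of them. Each such set is a *clump*.
>
>    (b) If there is more than one chunk, call $B$ a *landmark*, add $\operatorname{ess}(B)$ to $Z$, and retire its remaining live blocks.
>
>    (c) The *load* of the message is the set of live blocks in $\operatorname{ess}(B)$. Draw the receiver and deliver the message.
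>
>    (d) Retire each block that has now been in $R$ loads.

**Fig. 1.** Bookkeeping for the lower bound

### 3.1 Analysis

**Lemma 3.** *Every load has fewer than $w$ blocks, and at most $2R$ nodes depend on any live block.*

*Proof.* All blocks of $Z$ are retired. A landmark has an empty load. Any other message has at most one chunk, in which step (a) leaves fewer than $w$ live blocks. A node that depends on a live block $x$ either belongs to $x$ or has received a load containing $x$. There are at most $g+R\le2R$ such nodes. □

Call a message a *meeting of $(x,y)$* if its load contains $x$, the block $y\ne x$ is live at delivery, and the receiver already depends on $y$.

**Lemma 4.** *Every clump has an oriented spanning tree whose $w-1$ edges are realized as meetings by $w-1$ distinct messages.*

*Proof.* Let $T$ be a clump, and consider the deliveries before it is retired. All its blocks are live during these deliveries. We maintain a forest on $T$ in which the blocks that any one node depends on lie in one component. Initially the forest is empty, since a node belongs to at most one block.

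When $B$ is delivered, $\operatorname{ess}(B)\cap T$ is part of the load, and it lies in one component by Lemma 2(a). Suppose it contains a block $x$, and the receiver depends on some $y\in T$ in another component. Then we add the single edge $(x,y)$, which restores the invariant.

Finally, the sender of the message that retires $T$ depends on all of $T$. So the forest is a spanning tree. □

**Lemma 5. Few Clumps.** *With probability at least $1-N^{-2}$, there are fewer than $w^2n/W$ clumps.*

*Proof.* The clumps are disjoint and a load has fewer than $w$ blocks, so one message appears in the trees of fewer than $w$ clumps. Each tree therefore shares a message with at most $(w-1)(w-2)$ others. Suppose there are at least $w^2n/W$ clumps. A greedy choice then gives $q=\lceil n/W\rceil$ clumps whose trees use $q(w-1)$ distinct messages.

We describe these by a *certificate*. It begins with the list of landmarks. Each landmark adds more than $W$ blocks to $Z$, so there are fewer than $q$ of them. Padding with empty strings gives at most $2^{(b+1)q}$ lists. For each of the $q$ clumps, the certificate then gives three things.

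- The number of earlier landmarks, the string that retired the clump, and the index of its chunk. There are at most $N^2 2^{b+1}$ choices. They determine the chunk, because $\operatorname{ess}$ is a fixed function.
- The oriented tree within that chunk. There are at most $\binom Ww w^{w-2}2^{w-1}\le(2eW)^w$ choices.
- For each edge $(x,y)$, the number $j\le R$ such that its meeting is the $j$th message whose load contains $x$. There are $R^{w-1}$ choices.

Fix a certificate. Whether it names a given message is known before the receiver of that message is drawn. For the certificate to be correct, it must name $q(w-1)$ distinct messages, and each must reach a node that depends on a specified live block. By Lemma 3, each does so with conditional probability at most $2R/N$. So the certificate is correct with probability at most $(2R/N)^{q(w-1)}$.

A union bound over certificates gives the probability bound
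$$\Big[N^2\,2^{2b+2}\cdot2eW\cdot\Big(\frac{4eWR^2}{N}\Big)^{w-1}\Big]^q .$$
Since $24WR^2\le N$ and $R\ge1$, we have $4eWR^2/N<1/2$ and $2eW<N/4$. Using $N\le2^b$, the bracket is at most $2^{5b-(w-1)}=2^{1-3b}\le N^{-2}$. □

Lemmas 1 to 5 give our main result.

**Theorem 1 (Lower Bound).** *Let $0\le\lambda<k/2$, $\delta\le1/4$ and $b\ge\log N$. If a replay-safe push protocol with messages of at most $b$ bits converges within $M$ messages, then*
$$M=\Omega\Big(\frac{N^{3/2}}{(\lambda+1)\,b^{5/2}}\Big).$$

*Proof.* If $g>R$, then $\sqrt N/g<\sqrt{24W}=O(b^{3/2})$, and the claim follows from $M\ge N/3$.

So let $g\le R$, and suppose that $M\le nR/(10w)$. For any fixed tapes, we bound the expected number of blocks on which node 1 depends. We count all retired blocks, and then the live ones.

- Step (a) retires at most $w^3n/W+n/N^2\le n/20+1$ blocks in expectation, by Lemma 5.
- The sets that landmarks add to $Z$ are disjoint and larger than $W$, so they have at most $2n/W$ chunks in total. Step (b) retires fewer than $w$ blocks per chunk, and so at most $2nw/W<n/100$.
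- Step (d) retires at most $wM/R\le n/10$ blocks.
- Node 1 receives at most $M/N$ messages in expectation. So it depends on at most $1+wM/N\le1+n/100$ live blocks in expectation.

Also $n\ge N/(4R)\ge6W>200$, so the total is below $n/5$. This contradicts Lemma 2(b). Hence $M>nR/(10w)$, where $n\ge N/(4g)$ and $R=\Omega(\sqrt N/b^{3/2})$. □

In particular, an exact replay-safe protocol that converges in $O(N\log N)$ rounds, as in [1], needs messages of $\tilde\Omega(N^{1/5})$ bits.

## 4 A Replay-Safe Algorithm with Short Messages

We sample as in [1], but count the sample without flooding it. Let
$$p=\min\Big(1,\frac{8k}{\lambda^2}\ln\frac1\delta\Big),\qquad r=p\Big(k-\frac\lambda2\Big),$$
with $p=1$ if $\lambda=0$ or $\delta=0$. Let $\ell=\lceil\log N\rceil$.

A *tally* $(v,I,c)$ asserts that at least $c$ sampled holders of $v$ have identifiers in the dyadic interval $I\subseteq[2^\ell]$. Each tally is carried by a *walker*, which hops from node to node. At each level of the dyadic tree, a walker first leaves copies of its tally at about $\sqrt N$ nodes. It then visits about $\sqrt N$ more nodes, looking for a copy left by its sibling.

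Put
$$L=\lceil4\sqrt{N\ln N}\rceil,\qquad D=\lceil40\ln N\rceil,\qquad\Lambda=4DL,\qquad d=\lceil4\log N\rceil .$$
A walker makes at most $2\ell L$ hops, divided into *phases* $0,\dots,2\ell-1$ of $L$ hops each. Phase $s$ is *open* at a node once that node has been activated $s\Lambda$ times. Figure 2 gives the algorithm.

> **Input:** item $m_i$ and the parameters $N,k,\lambda,\delta$
>
> 1. **Initialization.** With probability $p$, decided by a private tape, create a walker with tally $(m_i,\{i\},1)$ and hop count 0.
> 2. **Gossip.**
>
>    (a) When activated, consider the walkers here whose next hop is in an open phase. Pass on one with the smallest hop count, increasing that count. If there is none, send a queued announcement, if any.
>
>    (b) When a walker arrives in phase $2a$, store a copy of its tally.
>
>    (c) When a walker $(v,I,c)$ with $|I|=2^a$ arrives in phase $2a+1$, let $I'$ be the sibling of $I$. If some $(v,I',c')$ is stored here, discard the walker when $I$ is the right sibling, and otherwise change its tally to $(v,I\cup I',c+c')$. If none is stored and this hop ends the phase, change the tally to $(v,I\cup I',c)$.
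>
>    (d) Mark $v$ if a walker $(v,I,c)$ with $c\ge r$ completes its last phase here, or if an announcement of $v$ arrives. On first marking $v$, queue $d$ announcements of it.
> 3. **Query.** Report the marked items.

**Fig. 2.** Replay-safe gossip algorithm at node $i$

### 4.1 Analysis

Let $X_v$ be the number of sampled holders of $v$.

**Lemma 6. Sampling.** *If $v$ is frequent, then $\Pr[X_v<r]\le\delta$. If $v$ is infrequent, then $\Pr[X_v\ge r]\le\delta$.*

*Proof.* If $p=1$, neither event is possible. Otherwise, by monotonicity it suffices to consider $f_v=k$ and $f_v=k-\lambda$. In both cases the event is a deviation of at least $p\lambda/2$ from the mean. Chernoff's bound for the lower tail and Bernstein's for the upper tail each give at most $\exp(-p\lambda^2/(8k))=\delta$. □

**Lemma 7. False Positive.** *If some replay reports $v$, then $X_v\ge r$.*

*Proof.* The initial tallies are true. Copying a tally, enlarging its interval, and adding counts of one item over disjoint intervals all preserve truth. By induction, every tally in every replay is true, and every mark originates from a tally with $c\ge r$. □

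**Lemma 8. Convergence.** *With probability $1-O(1/N)$, the run without faults sends $\tilde O(pN^{3/2}+N^2/k)$ messages, and every node marks every $v$ with $X_v\ge r$ within $\tilde O(N^{3/2}+N^2/k)$ rounds.*

*Sketch of proof:* Serving the smallest hop count first makes each phase end before the next one opens. Siblings find each other by the birthday paradox, so the last walker of $v$ carries $X_v$. □

Lemmas 6, 7 and 8 give the following theorem.

**Theorem 2 (Upper Bound).** *Let $N$ be known, $0\le\lambda<k/2$ and $0\le\delta\le1/4$. The algorithm in Figure 2 uses $O(\log N)$-bit messages and is replay-safe with error $\delta$. Each frequent item is, with probability at least $1-\delta-O(1/N)$, reported by every node within $\tilde O(pN^{3/2}+N^2/k)$ messages and $\tilde O(N^{3/2}+N^2/k)$ rounds.*

**Theorem 3 (Communication Complexity).** *Fix $\delta\in(0,1/4]$, and consider replay-safe push protocols with $N$ known and $\lambda<k/2$.*

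1. *If $\lambda$ is at most polylogarithmic in $N$ and messages have polylogarithmic length, the optimal number of bits and the optimal number of rounds are both $\tilde\Theta(N^{3/2}+N^2/k)$.*
2. *If $\lambda\ge k^{3/4}$, the optimal number of bits is $\tilde\Theta(N^2/k)$, even if messages may be arbitrarily long.*

*Proof.* Each round has at most one message, and each message has at least one bit. So Theorem 1 and Lemma 1 give the lower bounds. Theorem 2 gives the upper bounds. In the second case $p=O(k^{-1/2})$, and $N^{3/2}/\sqrt k\le N^2/k$. □

## 5 Extensions

### 5.1 Synchronous Model

Suppose every node is activated in every round. List the messages of a round in a fixed order and draw their receivers one at a time. Section 3 never uses the randomness of the senders, so it applies unchanged. Under the hypotheses of Theorem 1, convergence takes $\Omega(\sqrt N/((\lambda+1)b^{5/2}))$ synchronous rounds.

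### 5.2 The Number of Distinct Elements

Lahiri and Tirthapura also estimate the number of distinct items. For anonymous nodes that do not know $N$, our lower bound applies to exact counting with no faults at all, because a second node with the same item can play the part of a restarted one. We assume independent tapes, of which finitely many bits are read per step.

**Theorem 4.** *Consider a push protocol for anonymous nodes that do not know $N$. Suppose that in no run without faults, for any $N$, does a node output more than the number of distinct items. Suppose that on $N$ distinct items its messages have at most $b\ge\log N$ bits, and each node outputs $N$ within $M$ messages with probability at least $2/3$. Then $M=\Omega(N^{3/2}/b^{5/2})$.*

*Proof.* Let the blocks be single nodes. Suppose a node $u$ does not depend on $x$. Unfold the derivations of its received strings into a finite tree, using a fresh node for each sender, with that sender's item and tape prefix. Send all unneeded messages to one spare node, which holds the item of $u$.

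This is a run without faults, of positive probability, in a population with at most $N-1$ distinct items. It gives some node the history of $u$. So a node that outputs $N$ depends on every block. This yields $M\ge N/3$ and Lemma 2(b), and the rest of Section 3 is unchanged. □

### 5.3 Fast Protocols that Never Err

Theorem 1 says little when $\lambda$ is large. Indeed, for $k=N$, $\lambda=N/3$ and constant $\delta$, the sketch of [1] has $O(\log N)$ bits in expectation. At the speed of [1], a sketch this small requires $\delta>0$.

**Theorem 5.** *For every constant $C$ there is $c>0$ such that the following holds for large $N$. Let $k=N$, $\lambda<N/2$ and $\delta=0$. If a replay-safe push protocol converges within $CN\ln N$ rounds, then its nodes need $N^c$ bits of memory, not counting their tapes.*

*Sketch of proof:* Cut the run into constantly many epochs. With $b$ bits of memory, each state at the end of an epoch can be derived from $b$ states at its start, together with a common random sample of states. Working backward, we derive the report from too few holders. □

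## A Proofs from Section 3

**Proof of Lemma 1.** Fix a node $i$ and an input with a frequent item $v$. Change the other nodes' items so that $f_v\le1<k-\lambda$. A history of $i$ with no received strings is a replay for both inputs. So $i$ reports $v$ without receiving anything with probability at most $1/4$. It therefore receives a message within the budget with probability more than $1/3$. Summing over $i$ gives the first bound.

For the second bound, form $h=\lfloor N/k\rfloor$ groups of $k$ nodes. Choose $y\in\{0,1\}^h$ uniformly, give group $j$ the item $2j-y_j$, and give the other nodes item $m$. Let $\sigma$ be the sequence of strings that $i$ receives within the budget. Let $A$ be the set of items that $i$ reports in some history whose received strings all occur in $\sigma$.

All these histories are replays. So $A$ contains the item of group $j$ with probability at least $2/3$, and the other item of that pair with probability at most $1/4$. Hence $y_j$ can be guessed with probability at least $2/3$ from $\sigma$, the tapes and $m_i$.

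At least $h-1$ of the independent bits $y_j$ are independent of the tapes and $m_i$. By Fano's inequality, $\sigma$ has entropy $\Omega(h-1)$. A sequence of nonempty strings of total length $t$ has a prefix-free encoding of $4t+2$ bits. So $i$ receives $\Omega(h)-O(1)$ bits in expectation. It also receives at least $1/3$ bit in expectation, and hence $\Omega(h)$ bits. Summing over $i$ completes the proof. □

## B Proofs from Section 4

**Proof of Lemma 8.** Name each walker by the node that created it. Draw in advance the destination of each of its hops, and the $d$ destinations that each node would use to announce each item. By Chernoff and union bounds, the following hold together with probability $1-O(1/N)$.

1. The number of sampled nodes is $S\le2pN+O(\log N)$.
2. For each $j$, no node is the $j$th destination of more than $D$ walkers.
3. During the first $N^3$ rounds, every node is activated at least $D$ times in every window of $2DN$ rounds.
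4. For all $t\le2\ell\Lambda$, each node's activation count at round $tN$ differs from $t$ by less than $\Lambda/4$.

*Timing.* By (4), phase $s$ is open everywhere by round $(s+\frac14)\Lambda N$, and phase $s+1$ is open nowhere up to round $(s+\frac34)\Lambda N$. Assume inductively that all earlier phases have ended by the first of these rounds.

Once every walker has made at least $j$ hops, each node holds at most $D$ walkers that have made exactly $j$, by (2). If hop $j+1$ is in an open phase, the node sends these walkers first. By (3), all walkers have made $j+1$ hops after $2DN$ further rounds. So the $L$ hops of phase $s$ take at most $2DLN=\Lambda N/2$ rounds, and the phase ends before the next one opens.

*Meetings.* The $L$ destinations of a walker in one phase include at least $L/2$ distinct nodes, except with probability $2^L(L/N)^{L/2}=N^{-\omega(1)}$. The $L$ destinations of another walker in the next phase miss them all with probability at most $e^{-L^2/(2N)}\le N^{-8}$. We take a union bound over ordered pairs of walkers and over levels. Then any two sibling walkers of one item find each other's stored tallies.

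By induction on the level, each item has exactly one walker for each interval of that level that contains a sampled holder, and its count is exact. So by round $2\ell\Lambda N=\tilde O(N^{3/2})$, every item with $X_v\ge r$ is marked at some node. The walkers use at most $2\ell LS$ messages. This is $\tilde O(pN^{3/2})$, since $pN\ge pk\ge2$.

*Announcements.* Since $r\ge3pk/4$, at most $S/r=O(N/k+\log N)$ items are ever marked. So there are at most $NdS/r=\tilde O(N^2/k)$ announcements.

Frieze and Grimmett [19] show that synchronous push gossip from one source informs all nodes within $(1+3\ln2)\log N\le d$ rounds, except with probability $o(N^{-2})$. That process uses at most $d$ destinations per node. So with probability $1-O(1/N)$, for every marked item, every node is within distance $d$ of the item's source in the graph of announcement destinations.

Each node sends at most $dS/r$ announcements in total. By (3), once the walkers have finished, each of these $d$ steps takes $\tilde O(N^2/k)$ rounds. □

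## C Details from Section 5

**Proof of Theorem 5.** Let every node hold $v$, and fix the tapes. Let a node's *state* consist of its memory, its identifier, and a bit recording whether it has reported $v$. Suppose states have $b$ bits, so that $b\ge\log N$. A state is *derivable from $H$* if a node of $H$ reaches it through a history whose received strings are derivable from $H$.

Cut the run into $a=\lceil11C\rceil$ epochs of at most $(N\ln N)/10$ rounds each. Draw a destination in every round, including silent ones. Let $P$ contain each node with probability $N^{-1/2}$, independently of everything else.

*Cones.* Fix an epoch, the states at its start, and a node $u$. Start from the set $\{u\}$ and scan the epoch backward, adding the activated node whenever its destination is in the set. Call the result the *cone*.

The *shape* is the sequence of activations of, and deliveries to, members of the current set, with nodes renamed in order of addition. The final state $z$ of $u$ is determined by the shape and the starting states of the cone. Given the shape, the cone nodes other than $u$ form a uniformly random tuple of distinct nodes other than $u$.

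In each scanned round, the size $s$ of the set grows by one with probability at most $s/N$. So the expectation of $s(s+1)\cdots(s+29)$ grows by a factor of at most $1+30/N$ per round, and ends at most $30!\,N^3$. By Markov's inequality, the final size satisfies $s\le N^{1/5}$ except with probability $O(N^{-3})$. Fix a shape of such a size.

*Replacing most of a cone.* Say that a tuple of nodes, with repetitions allowed, *yields* $z$ if placing their starting states in the positions other than $u$ makes $u$ end in state $z$. Let $T$ be an inclusion-minimal subset of the cone, disjoint from $P\cup\{u\}$, such that some tuple from $Y=P\cup T$ yields $z$.

By minimality, every tuple from $Y$ that yields $z$ uses all of $T$. In particular the first such tuple does. So for given $Y$ and $z$, there are at most $s^j$ possible sets $T$ of size $j$. For each of them, $\Pr[P=Y\setminus T]\le N^{j/2}\Pr[P=Y]$, and independently $T$ lies in the cone with probability at most $(s/N)^j$. Summing over $Y$ and $z$ gives
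$$\Pr[|T|=j]\le2^b\big(s^2N^{-1/2}\big)^j\le2^bN^{-j/10}.$$
The sum over $j\ge b$ is $O(N^{-3})$. So with probability $1-o(1)$, we have $|T|<b$ for every node and every epoch, and also $|P|\le2\sqrt N$.

*Working backward.* On this event, a state at the end of an epoch is derivable from $H$ whenever the starting states of $P\cup T\cup\{u\}$ are. Going back one epoch therefore replaces $t$ required states by at most $bt+|P|$. So the final state of node 1 is derivable from a set $H$ of at most $b^a(1+|P|)\le3b^a\sqrt N$ nodes.

With probability at least $2/3-o(1)$, this holds and node 1 has reported $v$. If $|H|<k-\lambda$, changing the items outside $H$ gives a replay with a false report. Since $\delta=0$ and there are finitely many inputs, this has probability zero. Hence $3b^a\sqrt N\ge k-\lambda>N/2$, and so $b>(\sqrt N/6)^{1/a}$. All but $O(\log N)$ of these bits are memory, which proves the theorem. □
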